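\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}

\title{Propagation of chaos in path spaces\\ via the chain rule for relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Wang bounded the relative entropy between the path law of a second order particle system on $[0,T]$ and the product of its mean-field laws by $Ce^{CT}$, uniformly in the number of particles. We give a short proof of this theorem. The initial data are i.i.d., the noise in the velocity is constant and non-degenerate, and the kernel is either bounded and measurable, or Lipschitz with square-integrable initial position and velocity. For bounded kernels we reveal the particles one at a time, beginning with the one on which the force acts. Orthogonality, Pinsker's inequality and the chain rule then replace both the variational formula for entropy and the exponential concentration estimate. For Lipschitz kernels the classical synchronous coupling suffices, and sub-Gaussian tails are not needed. An example shows that the condition on the initial velocity, which the original statement leaves implicit, cannot be dropped.
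\end{abstract}

\section{Introduction}\label{sec:intro}

Large systems of weakly interacting particles are used to model plasmas, galaxies, flocks and opinions. When the number $N$ of particles is large, one hopes to replace the force on each particle by its average, so that the particles become independent copies of a single nonlinear process. This asymptotic independence is called propagation of chaos.

We consider, for $N\ge2$, the second order system
\begin{equation}\label{eq:particle}
dX_i=V_i\,dt,\qquad
m\,dV_i=\frac1{N-1}\sum_{j:j\ne i}K(X_i-X_j)\,dt-\gamma V_i\,dt+\sigma\,dW_i,\qquad 1\le i\le N.
\end{equation}
Here $m>0$ is the mass, $\gamma\ge0$ the friction, $K:\R^d\to\R^d$ the kernel and $\sigma$ a constant $d\times d'$ matrix. The $W_i$ are independent Brownian motions in $\R^{d'}$. We write $Z_i=(X_i,V_i)$. The initial data $Z_i(0)$ are i.i.d.\ with law $\bar F_0$ and are independent of the noise. The corresponding McKean SDE is
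\begin{equation}\label{eq:mckean}
d\bar X=\bar V\,dt,\qquad
m\,d\bar V=K*\bar\rho_t(\bar X)\,dt-\gamma\bar V\,dt+\sigma\,dW,\qquad
\bar\rho_t=\operatorname{Law}(\bar X(t)),
\end{equation}
with the same initial law. Let $F^N_{[0,T]}$ and $\bar F_{[0,T]}$ be the path laws of \eqref{eq:particle} and \eqref{eq:mckean}, and let $F^{N:k}_{[0,T]}$ be the path law of the first $k$ particles. The relative entropy, or KL-divergence, is $\KL(P\|Q)=\int\log\frac{dP}{dQ}\,dP$ if $P\ll Q$, and $+\infty$ otherwise. The quantity to be estimated is
\[
H(T):=\KL\big(F^N_{[0,T]}\,\big\|\,\bar F^{\otimes N}_{[0,T]}\big).
\]

For Lipschitz kernels, the classical methods compare trajectories, through Dobrushin's estimate \cite{Dob} or the synchronous coupling \cite{Szn}. Malrieu \cite{Mal} deduced entropy bounds from such a coupling, and Guillin and Monmarch\'e \cite{GM} did so for kinetic systems.

For rough kernels, one compares the laws. Jabin and Z.~Wang \cite{JW16,JW18} obtained entropy bounds of order one for the time marginals. They transfer the error term to the product measure by the variational formula for entropy, and then prove an exponential law of large numbers. Estimates of the latter kind have since been derived from martingale moment inequalities \cite{LLN} and from Hoeffding's inequality \cite{DL}. Exponential moments also underlie the path space results of \cite{Jab,CN}. Lacker \cite{Lac} took another route, through the BBGKY hierarchy, and reached the sharp rate $(k/N)^2$ for $k$ particles. We refer to \cite{CD} for a survey.

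The main theorem of Li, Wang and Wang \cite{LWW} states that $H(T)\le Ce^{CT}$, and hence that the $k$-particle entropy is at most $Ce^{CT}k/N$. It assumes that $\sigma\sigma^T$ is non-degenerate and that $K$ is bounded, or Lipschitz with sub-Gaussian data. Their proof uses the variational formula and a separate exponential concentration estimate for each class of kernels.

In this work we prove that theorem without the variational formula, concentration estimates or a hierarchy. For bounded $K$, the main step is a second moment computation of a few lines (Lemma~\ref{lmm:lln}). For Lipschitz $K$, we assume only that the initial position and velocity have finite second moments. The printed assumption in \cite{LWW} mentions the position alone, but the proof there needs a sub-Gaussian velocity too, and without a condition on the velocity the statement is false (Section~\ref{sec:example}).

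The ingredients have earlier sources. Applying Pinsker's inequality to successive conditional laws and summing by the chain rule goes back to Marton \cite{Mar}, and these two tools also drive the hierarchy in \cite{Lac}. The replacement of an empirical measure by conditional laws, with an error controlled by martingale orthogonality, was used by S.~Wang \cite{SW} to study the modulated free energy. The closest argument to ours is that of Z.~Wang and Zhao \cite{WZ}, who combine this replacement with Girsanov's theorem and Pinsker's inequality for a different system, in which each particle feels only its predecessors. There the particle that feels the force comes last, and the martingale term is treated by exponential integrability and the variational formula. Our observation is that for \eqref{eq:particle} this particle can be put \emph{first}, after which the estimate closes in $L^2$. The Lipschitz case is the coupling argument of \cite{Szn,Mal,GM}, arranged so as to track the dependence on $T$ and $m$, and we claim no new idea for it.

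Section~\ref{sec:idea} explains the idea. Section~\ref{sec:main} contains the assumptions, the theorem and its proof, and the two lemmas on entropy. Section~\ref{sec:dis} compares the proof with earlier ones and discusses the hypotheses. The appendix justifies the use of Girsanov's theorem.

\section{The main idea of the proof}\label{sec:idea}

For $x\in\R^{Nd}$, denote the true force, the mean-field force and their difference by
\begin{equation}\label{eq:forces}
f_i(x):=\frac1{N-1}\sum_{j:j\ne i}K(x_i-x_j),\qquad
\bar f_i(t,x):=K*\bar\rho_t(x_i),\qquad b_i:=f_i-\bar f_i .
\end{equation}
Write $\|U\|_2:=(\E|U|^2)^{1/2}$. By Girsanov's theorem, $H$ grows at a rate of order $N\|b_1(t,X(t))\|_2^2$. For independent particles with law $\bar\rho_t$, the summands of $b_1$ would be orthogonal and this rate would be of order one. The difficulty is that the expectation is taken under the interacting law.

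We stay under that law and recover orthogonality by conditioning. Let $U_j=K(X_1(t)-X_j(t))$, and let $\hat U_j$ be its conditional expectation given particles $1,\dots,j-1$. Then
\[
(N-1)\,b_1(t,X(t))=\sum_{j=2}^N\big(U_j-\hat U_j\big)+\sum_{j=2}^N\big(\hat U_j-K*\bar\rho_t(X_1(t))\big).
\]
Suppose $K$ is bounded. The first sum has orthogonal terms, however the particles are correlated, so its size is $O(\sqrt N)$. In the second sum particle $1$ is already known. Its $j$-th term therefore compares the integrals of one bounded function against the conditional law of particle $j$ and against the mean-field law. Pinsker's inequality bounds its size by $O(\sqrt{h_j})$, where $h_j$ is the mean relative entropy between these two laws. By the chain rule the $h_j$ add up to $H(t)$, so the second sum has size $O(\sqrt{NH(t)})$. This gives $H'\le C(1+H)$.

\section{The proof for the second order systems}\label{sec:main}

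Throughout, $\Lambda:=\sigma\sigma^T$ has smallest eigenvalue $\lambda>0$. We work under either of the following assumptions.

\begin{assumption}\label{ass:bdd}
The kernel $K$ is measurable and $M:=\|K\|_{L^\infty}<\infty$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The kernel $K$ is $L$-Lipschitz and $\int(|x|^2+|v|^2)\,\bar F_0(dx,dv)<\infty$.
\end{assumption}

\begin{remark}
Under Assumption~\ref{ass:bdd} the law $\bar F_0$ is arbitrary, and we use a Borel version of $K$ with $|K|\le M$ everywhere. The version does not matter: by Lemma~\ref{lmm:girsanov} below, the positions have a joint density at each $t>0$, as they do in the absence of forces.
\end{remark}

\subsection{Well-posedness and the entropy formula}

We fix a solution of \eqref{eq:mckean} and regard $\bar\rho_t$ as given. Under Assumption~\ref{ass:bdd} a weak solution exists \cite[Corollary 2.6, Remarks 2.11 and 4.5]{Lac}, and any one will do. Under Assumption~\ref{ass:lip} we take the unique strong solution with locally bounded second moments \cite[Theorem 4.21]{CarD}.

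Call a force $a:[0,T]\times\R^{Nd}\to\R^{Nd}$ \emph{admissible} if it is Borel and $|a(t,x)|\le C(1+|x|)$ for some $C$. Under either assumption, $f$ and $\bar f$ are admissible. The following standard form of Girsanov's theorem is proved in Appendix~\ref{app}.

\begin{lemma}\label{lmm:girsanov}
Fix an initial law. For each admissible $a$, the system
\begin{equation}\label{eq:general}
dX_i=V_i\,dt,\qquad m\,dV_i=a_i(t,X)\,dt-\gamma V_i\,dt+\sigma\,dW_i,\qquad 1\le i\le N,
\end{equation}
has a weak solution on $[0,T]$. Its law $P^a$ is unique and is equivalent to $P^0$. If $\bar a$ is also admissible and $(X,V)$ has law $P^a$, then
\[
\KL(P^a\|P^{\bar a})=\frac12\sum_{i=1}^N\E\int_0^T\big|\Lambda^{-1/2}(a_i-\bar a_i)(t,X(t))\big|^2dt\ \in[0,\infty].
\]
\end{lemma}

With initial law $\bar F_0^{\otimes N}$, uniqueness gives $P^f=F^N_{[0,T]}$ and $P^{\bar f}=\bar F^{\otimes N}_{[0,T]}$. It also shows that the particles in \eqref{eq:particle} are exchangeable.

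\subsection{The path space estimate and its corollary}

\begin{theorem}\label{thm:main}
Let $\lambda>0$, let the initial law of \eqref{eq:particle} be $\bar F_0^{\otimes N}$, and let Assumption~\ref{ass:bdd} or Assumption~\ref{ass:lip} hold. There is a constant $C$ such that, for all $T>0$, $N\ge2$ and $1\le k\le N$,
\begin{equation}\label{eq:main}
\KL\big(F^N_{[0,T]}\,\big\|\,\bar F^{\otimes N}_{[0,T]}\big)\le Ce^{CT},\qquad
\KL\big(F^{N:k}_{[0,T]}\,\big\|\,\bar F^{\otimes k}_{[0,T]}\big)\le Ce^{CT}\frac kN .
\end{equation}
Under Assumption~\ref{ass:bdd}, $C$ depends only on $M^2/\lambda$. Under Assumption~\ref{ass:lip}, $C$ can be chosen independently of $m$ if $\gamma>0$.
\end{theorem}

\begin{proof}
The second bound follows from the first by Lemma~\ref{lmm:scaling} below. For the first, Lemma~\ref{lmm:girsanov}, exchangeability and $N/2\le N-1$ give
\begin{equation}\label{eq:start}
H(T)\le\frac1\lambda\int_0^T(N-1)\,\|b_1(t,X(t))\|_2^2\,dt .
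\end{equation}

\medskip\noindent\textbf{Case 1: bounded kernels.}
Apply Lemma~\ref{lmm:lln} below to the paths $\xi_j=Z_j|_{[0,t]}$, with $\mu=\bar F_{[0,t]}$ and $\varphi\big((x,v),(x',v')\big)=K(x(t)-x'(t))$. It gives
\[
(N-1)\,\|b_1(t,X(t))\|_2^2\le M^2\big(1+\sqrt{2H(t)}\big)^2\le 2M^2\big(1+2H(t)\big).
\]
By Lemma~\ref{lmm:girsanov} and $|b_i|\le2M$, the function $H$ is finite and continuous. So \eqref{eq:start} and Gr\"onwall's inequality for $1+2H$ yield
\begin{equation}\label{eq:bdd}
H(T)\le\tfrac12\big(e^{4M^2T/\lambda}-1\big).
\end{equation}

\medskip\noindent\textbf{Case 2: Lipschitz kernels.}
Both $K$ and $K*\bar\rho_t$ are $L$-Lipschitz. Let $Z$ and $\bar Z$ be the strong solutions of \eqref{eq:general} with forces $f$ and $\bar f$ and with the same initial data and noise. The $\bar Z_i$ are i.i.d.\ solutions of \eqref{eq:mckean}, the pairs $(Z_i,\bar Z_i)$ are exchangeable, and all second moments are locally bounded in time. Set
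\[
\delta(t):=\|X_1(t)-\bar X_1(t)\|_2,\qquad
\varepsilon(t):=\frac{\|\bar X_1(t)-\bar X_2(t)\|_2}{\sqrt{N-1}},\qquad w:=\delta+\varepsilon .
\]
Given $\bar X_1$, the variables $K(\bar X_1-\bar X_j)-K*\bar\rho_t(\bar X_1)$, $j\ge2$, are independent and centered, with modulus at most $L\int|\bar X_j-y|\,\bar\rho_t(dy)$. Hence $\|b_1(t,\bar X)\|_2\le L\varepsilon$. Since $\|f_1(X)-f_1(\bar X)\|_2\le2L\delta$, we obtain
\begin{equation}\label{eq:lipforce}
\|f_1(X)-\bar f_1(t,\bar X)\|_2\le2L\delta+L\varepsilon,\qquad \|b_1(t,X)\|_2\le3Lw .
\end{equation}

Put $g(t):=\frac1m\int_0^te^{-\gamma s/m}ds$. Variation of constants in \eqref{eq:general} gives
\begin{equation}\label{eq:duhamel}
\begin{aligned}
X_i(t)&=Y_i(t)+\int_0^tg(t-s)\,a_i(s,X(s))\,ds,\\
Y_i(t)&:=X_i(0)+mg(t)V_i(0)+\int_0^tg(t-s)\,\sigma\,dW_i(s).
\end{aligned}
\end{equation}
Use this formula for $X_1-\bar X_1$ together with \eqref{eq:lipforce}, and for $\bar X_1-\bar X_2$ together with the Lipschitz bound on $K*\bar\rho_s$. Adding the resulting bounds on $\delta$ and $\varepsilon$, we get
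\begin{equation}\label{eq:volterra}
w(t)\le\frac{2\|Y_1(t)\|_2}{\sqrt{N-1}}+2L\int_0^tg(t-s)\,w(s)\,ds .
\end{equation}
Choose $c>0$ with $c(mc+\gamma)\ge4L$, so that
\[
2L\int_0^\infty e^{-ct}g(t)\,dt=\frac{2L}{c(mc+\gamma)}\le\frac12 .
\]
Since $g$ is increasing and $g(t)\le t/m$,
\begin{equation}\label{eq:free}
\|Y_1(t)\|_2\le\|X_1(0)\|_2+t\,\|V_1(0)\|_2+g(t)\sqrt{t\operatorname{tr}\Lambda},
\end{equation}
and $A:=2\sup_{t\ge0}e^{-ct}\|Y_1(t)\|_2$ is finite. By \eqref{eq:volterra}, the finite number $R:=\sup_{t\le T}e^{-ct}w(t)$ satisfies $R\le A/\sqrt{N-1}+R/2$. Thus $\sqrt{N-1}\,w(t)\le2Ae^{ct}$, and \eqref{eq:start} and \eqref{eq:lipforce} give
\[
H(T)\le\frac{18L^2A^2}{\lambda c}\big(e^{2cT}-1\big).
\]
If $\gamma>0$, take $c=1+4L/\gamma$ and use $g\le1/\gamma$ in \eqref{eq:free}. Then neither $c$ nor the bound on $A$ involves $m$.
\end{proof}

Write $F^{N:k}_t$ and $\bar F_t$ for the laws at time $t$, and $TV(P,Q):=\sup_B|P(B)-Q(B)|$.

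\begin{corollary}[time marginals and total variation]
Under the hypotheses of Theorem~\ref{thm:main}, for $t>0$ and $1\le k\le N$,
\begin{gather*}
\KL\big(F^{N:k}_t\,\big\|\,\bar F_t^{\otimes k}\big)\le Ce^{Ct}\frac kN,\\
TV\big(F^{N:k}_t,\bar F_t^{\otimes k}\big)\le TV\big(F^{N:k}_{[0,t]},\bar F_{[0,t]}^{\otimes k}\big)\le\Big(Ce^{Ct}\frac{k}{2N}\Big)^{1/2}.
\end{gather*}
\end{corollary}

\begin{proof}
Neither $\KL$ nor $TV$ increases when both measures are pushed forward by the evaluation at time $t$. Combine this with \eqref{eq:main} and Pinsker's inequality $TV\le\sqrt{\KL/2}$.
\end{proof}

\subsection{Two auxiliary lemmas}\label{sec:aux}

This subsection does not involve the dynamics. Let $\xi_1,\dots,\xi_N$ be random elements of a Polish space $E$, let $P^{(k)}$ be the law of $(\xi_1,\dots,\xi_k)$, and let $\mu$ be a probability measure on $E$. Define
\[
\nu_j:=\operatorname{Law}(\xi_j\mid\xi_1,\dots,\xi_{j-1}),\qquad h_j:=\E\,\KL(\nu_j\|\mu)\ge0 .
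\]
We use three textbook facts \cite{PW}. The first is the convexity of $\KL(\cdot\|\mu)$. The second is the chain rule
\begin{equation}\label{eq:chain}
\KL\big(P^{(k)}\|\mu^{\otimes k}\big)=h_1+\dots+h_k .
\end{equation}
The third is Pinsker's inequality: for a probability measure $\nu$ and a bounded Borel $\psi:E\to\R^d$,
\begin{equation}\label{eq:pinsker}
\Big|\int\psi\,d(\nu-\mu)\Big|\le 2\sup|\psi|\;TV(\nu,\mu)\le\sup|\psi|\,\sqrt{2\KL(\nu\|\mu)} .
\end{equation}

\begin{lemma}[mean square law of large numbers]\label{lmm:lln}
If $\varphi:E\times E\to\R^d$ is Borel and $|\varphi|\le M$, then
\[
\Big\|\frac1{N-1}\sum_{j=2}^N\varphi(\xi_1,\xi_j)-\int\varphi(\xi_1,y)\,\mu(dy)\Big\|_2
\le\frac{M}{\sqrt{N-1}}\Big(1+\sqrt{2\KL\big(P^{(N)}\|\mu^{\otimes N}\big)}\Big).
\]
\end{lemma}

\begin{proof}
For $j\ge2$ put
\[
U_j:=\varphi(\xi_1,\xi_j),\qquad \hat U_j:=\int\varphi(\xi_1,y)\,\nu_j(dy),\qquad \bar U:=\int\varphi(\xi_1,y)\,\mu(dy).
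\]
Since $\xi_1$ is among the conditioning variables, $\hat U_j=\E[U_j\mid\xi_1,\dots,\xi_{j-1}]$. The $U_j-\hat U_j$ are therefore martingale differences. They are orthogonal and $\|U_j-\hat U_j\|_2\le\|U_j\|_2\le M$, so
\[
\Big\|\sum_{j=2}^N(U_j-\hat U_j)\Big\|_2\le M\sqrt{N-1}.
\]
By \eqref{eq:pinsker} with $\psi=\varphi(\xi_1,\cdot)$, we have $\|\hat U_j-\bar U\|_2\le M\sqrt{2h_j}$. The Cauchy--Schwarz inequality and \eqref{eq:chain} then give
\[
\Big\|\sum_{j=2}^N(\hat U_j-\bar U)\Big\|_2\le M\sum_{j=2}^N\sqrt{2h_j}\le M\sqrt{N-1}\,\sqrt{2\KL\big(P^{(N)}\|\mu^{\otimes N}\big)} .
\]
Add the two bounds and divide by $N-1$.
\end{proof}

The same numbers $h_j$ give the well-known passage to marginals.

\begin{lemma}[linear scaling]\label{lmm:scaling}
If $(\xi_1,\dots,\xi_N)$ is exchangeable, then for $1\le k\le N$,
\[
\KL\big(P^{(k)}\|\mu^{\otimes k}\big)\le\frac kN\,\KL\big(P^{(N)}\|\mu^{\otimes N}\big).
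\]
\end{lemma}

\begin{proof}
The random measure $\E[\nu_{j+1}\mid\xi_2,\dots,\xi_j]$ is the conditional law of $\xi_{j+1}$ given $\xi_2,\dots,\xi_j$. By exchangeability it has the same distribution as $\nu_j$, so Jensen's inequality gives $h_j\le h_{j+1}$. The average of $h_1,\dots,h_k$ is thus at most the average of $h_1,\dots,h_N$, and \eqref{eq:chain} concludes the proof.
\end{proof}

\section{Further discussions}\label{sec:dis}

\subsection{Discussion on the earlier proofs}

The proof in \cite{LWW} first constructs a pathwise solution map for the mean-field dynamics, using the smoothness of $\bar\rho_t$. For bounded $K$ it then expands $|b_i|^2$ and applies the variational formula to the off-diagonal part. The resulting exponential moment is bounded through two Marcinkiewicz--Zygmund inequalities, a Taylor series and Stirling's formula. For Lipschitz $K$ it propagates sub-Gaussian tails and quotes a second concentration lemma. None of these steps occurs above. The exponent also improves: \eqref{eq:bdd} has rate $4M^2/\lambda$, whereas the rates obtained in \cite{LWW} exceed $4\sqrt2\,e\,M^2/\lambda$.

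The shortest form of the exponential method that we know, for bounded $K$, runs as follows. One conditions on $\bar X_1$, applies Hoeffding's inequality to the vector $b_1(t,\bar X)$, and deduces a bound on $\E\exp(\eta N|b_1(t,\bar X)|^2)$ for small $\eta$. One then returns to the interacting law by the variational formula, and treats the marginals by a separate lemma. Lemma~\ref{lmm:lln} needs no tail bound, no change of measure and no parameter $\eta$. Its only inputs beyond orthogonality are the chain rule and Pinsker's inequality, which serve anyway for the marginals and for total variation.

The hierarchy of \cite{Lac} also avoids exponential moments for bounded kernels, and it proves more, namely the rate $(k/N)^2$. In exchange, it identifies the dynamics of every marginal by a projection theorem and then iterates a system of coupled differential inequalities. Our argument uses one scalar inequality and gives the rate $k/N$ of \cite{LWW}.

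\subsection{Discussion on the initial velocity and the mass}\label{sec:example}

In the Lipschitz case, \cite{LWW} states its tail assumption for $\bar X(0)$ only. Its proof estimates $\E\exp(c(|\bar X|^2+|\bar V|^2))$, which requires $\bar V(0)$ to be sub-Gaussian as well. Assumption~\ref{ass:lip} is weaker than these two conditions together. The following example shows that, for Lipschitz kernels, neither the second moment of the velocity nor the condition $\gamma>0$ for uniformity in $m$ can be removed.

Take $d=d'=1$, $\sigma=1$, $K(x)=-x$ and $X_i(0)=0$, and let $V_i(0)$ be integrable and centered. Then $\E\bar X(t)=0$ and $b_i(t,x)=\frac1{N-1}\sum_{j\ne i}x_j$. The forces $f_i$ sum to zero, so \eqref{eq:duhamel} gives
\[
\sum_ib_i(t,X(t))=\sum_iX_i(t)=\sum_iY_i(t).
\]
The $Y_i(t)$ are i.i.d.\ and centered. By Lemma~\ref{lmm:girsanov} and $\sum_ib_i^2\ge\frac1N(\sum_ib_i)^2$,
\[
H(T)\ge\frac12\int_0^T\E\,Y_1(t)^2\,dt
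=\frac12\int_0^T\Big(m^2g(t)^2\,\E\,V_1(0)^2+\int_0^tg(s)^2ds\Big)dt .
\]
If $\E\,V_1(0)^2=\infty$, then $H(T)=\infty$ for every $T>0$, although the initial position is deterministic. If $\gamma=0$, then $g(t)=t/m$ and $H(T)\ge T^4/(24m^2)$, which is unbounded as $m\to0$. For bounded kernels neither issue arises, since \eqref{eq:bdd} does not involve $m$, $\gamma$, $d$ or $\bar F_0$.

\appendix

\section{Girsanov's transform for forces of linear growth}\label{app}

We use the following classical results \cite[Theorem 3.5.1 and Corollary 3.5.14]{KS}. Let $W$ be a Brownian motion under $\mathbb P$, let $u$ be progressively measurable with $\int_0^T|u|^2dt<\infty$ a.s., and set
\[
\mathcal E_t:=\exp\Big(-\int_0^tu\cdot dW-\frac12\int_0^t|u|^2ds\Big).
\]
If $[0,T]$ can be divided into finitely many intervals $I$ with $\E\exp(\frac12\int_I|u|^2dt)<\infty$, then $\mathcal E$ is a martingale. If $\mathcal E$ is a martingale, then $W+\int_0^\cdot u\,ds$ is a Brownian motion on $[0,T]$, for the same filtration, under $\mathcal E_T\,\mathbb P$.

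\begin{proof}[Proof of Lemma~\ref{lmm:girsanov}]
Let $(Z,W)$ be any weak solution with force $a$. Put $\beta_i:=(a_i-\bar a_i)(t,X(t))$ and $u_i:=\sigma^T\Lambda^{-1}\beta_i$, so that $\sigma u_i=\beta_i$ and $|u_i|=|\Lambda^{-1/2}\beta_i|$. Linear growth and Gr\"onwall's inequality give, path by path,
\[
\sup_{[0,T]}|u|\le C'\Big(1+|Z(0)|+\sup_{[0,T]}|W|\Big).
\]
The constant $C'$ may depend on $N$, $m$ and $T$, and it enters none of our estimates.

Let $B_r:=\{|Z(0)|\le r\}$. Since $\sup_{[0,T]}|W|$ has Gaussian tails, the criterion above applies to $u\mathbf 1_{B_r}$ on sufficiently short intervals. As $r$ is arbitrary, $\E[\mathcal E_T\mid Z(0)]=1$, and $\mathcal E$ is a martingale. Under $\mathcal E_T\,\mathbb P$, the process $Z$ therefore has the same initial law and solves \eqref{eq:general} with force $\bar a$. Moreover $\mathcal E_T$ is a functional of the path $Z$, because
\[
u_i\cdot dW_i=\Lambda^{-1}\beta_i\cdot\big(m\,dV_i+\gamma V_i\,dt-a_i\,dt\big).
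\]

With zero force the system is linear and has an explicit, pathwise unique solution. Taking $a=0$ thus gives existence for every admissible force. Taking $\bar a=0$ shows that the law of any solution with force $a$ has the same positive density $1/\mathcal E_T$ with respect to $P^0$. This proves uniqueness and equivalence.

In general, $\frac{dP^a}{dP^{\bar a}}(Z)=1/\mathcal E_T$, so $\KL(P^a\|P^{\bar a})=\E[-\log\mathcal E_T]$. On $B_r$ the stochastic integral is square-integrable and centered, whence
\[
\E\big[-\mathbf 1_{B_r}\log\mathcal E_T\big]=\frac12\,\E\Big[\mathbf 1_{B_r}\int_0^T|u|^2dt\Big].
\]
The negative part of $-\log\mathcal E_T$ is at most $\mathcal E_T$, which is integrable. Letting $r\to\infty$ gives the formula.
\end{proof}

\end{document}
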